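# Weight Averaging Retains the Cube Root of an Ensemble's Out-of-distribution Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging the outputs of several models improves out-of-distribution (OOD) performance by diversifying their spurious features. Averaging their weights is cheaper and often works as well. How much of the first improvement the second must retain has, to our knowledge, not been asked.

We answer this question in the feature model of Lin et al. (2024a), extended to any number of models and any depth $L$. Suppose that the best output ensemble multiplies the OOD signal-to-noise ratio by $G$. In the original two-layer model, the best weight average then multiplies it by at least $(2^{1/3}/\sqrt3-o(1))\,G^{1/3}$ and at most $G^3$. At depth $L$ the exponents are $1/(2L-1)$ and $2L-1$. Both bounds are sharp, and we determine the lower one exactly for every $G$.

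We then allow arbitrary real coefficients in each layer. With two layers, flipping the signs of randomly chosen models before averaging recovers $G/\sqrt3$, and the constant $\sqrt3$ is optimal. With three or more layers, no linear merge is guaranteed a constant fraction of $G$. The optimal guarantee has order $G^{1/(L-1)}$, and we find its leading constant.

## 1 Introduction

A pool of trained models can be combined by an output space ensemble (OSE) or by a weight space ensemble (WSE), also called a model soup. Both improve robustness to distribution shift, but a soup needs only one forward pass (Wortsman et al., 2022; Ramé et al., 2022). The usual justification is that the two agree to first order when the models are close (Izmailov et al., 2018). This says little once the models rely on different features, which is when ensembling helps most.

Lin et al. (2024a) study that situation. In their bilinear model, ensembling helps because independent failures of spurious features average out. They also observe that a feature shared by two models receives coefficient 2 in the OSE and 4 in the WSE. With $k$ models of depth $L$, these numbers become $k$ and $k^L$, so the two methods can be far apart. We ask:

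> *If output ensembling improves a pool by a factor $G$, what improvement can weight averaging guarantee, whatever the overlaps between the models?*

**A cube law.** A few widely shared spurious features can make the average of all the models far worse than a single model (Section 2). Nevertheless, when $G$ is large, the pool always contains a good soup. At depth two it has order $G^{2/3}$ ingredients and gains order $G^{1/3}$. On some pools, no nonnegative coefficients do better, even if they are tuned layer by layer with full knowledge of the shift.

**Signs and depth.** Negating two layers of a model leaves its function unchanged but alters how it averages with other models. At depth two, this freedom closes the gap up to a constant factor. At greater depth it improves the exponent, and a polynomial gap remains for every linear merge.

Our contributions are as follows.

- We determine the exact worst-case gain of weight averaging as a function of $G$, and prove a sharp bound on the best-case gain (Proposition 1).
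- We extend the law to models with unequal quality and real-valued weights. For any $M$ such two-layer models, the best soup is within a factor $O(M^{1/3})$ of the best ensemble, and the exponent is optimal (Proposition 2).
- We determine the worst-case gain of arbitrary layer-wise linear merges, including its leading constant, at every depth (Proposition 3).
- We show that these gaps can separate nearly perfect accuracy from chance (Proposition 4).

Earlier work is discussed in Appendix A, and the scope of the model in Appendix B.

## 2 Understanding Large Soups via a Pool with a Common Core

Consider two-layer models that each use $n_v$ invariant and $n_s$ spurious features. A fraction $\delta$ of the spurious features is common to all models, and every other feature belongs to one model only. Suppose that the spurious features become independent of the label at test time. The signal is then the sum of the invariant coefficients, and the noise is the Euclidean norm of the spurious coefficients. The *gain* is their ratio, relative to a single model.

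**Adding ingredients eventually hurts.** When $k$ models are summed, each private feature has coefficient 1. Each common feature has coefficient $k$ in the OSE and $k^2$ in the WSE. The squared gains are therefore

$$
\frac{k}{1+\delta(k-1)}\quad\text{(OSE)},\qquad\qquad \frac{k}{1+\delta(k^3-1)}\quad\text{(WSE)}.
$$

The first increases to $1/\delta$. The second peaks at order $\delta^{-1/3}$ and then tends to zero.

**Signs remove the core.** Negate both layers in half of the models. Every model still computes the same function, but the common features now cancel in the weight average.

| $k$ | 2 | 8 | 100 | 1000 |
|---|---|---|---|---|
| OSE | 1.41 | 2.82 | 9.54 | 22.4 |
| WSE | 1.41 | 2.30 | 0.32 | 0.03 |
| WSE, half negated | 1.41 | 2.83 | 10.0 | 31.6 |

*Table 1: Gains for $\delta=10^{-3}$, computed from the formulas. The best WSE has $k=8$.*

We will show that pools of this form are the worst possible for ordinary soups. Limiting signed soups requires a different construction.

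## 3 Analysis on the Gain of Weight Averaging

### 3.1 Theoretical Settings

**Notation.** Fix $K\ge2$ classes, a depth $L\ge2$ and a shift probability $p\in(0,1]$. Put $q=2L-1$. Let $\mathcal V$ and $\mathcal S$ be the finite sets of invariant and spurious features. For $d>1$ let $c_d=\big((d-1)^{1-1/d}/d\big)^{1/2}$. Calculus gives, for $\lambda>0$,

$$
\max_{k>0}\frac{k}{1+\lambda k^d}=c_d^2\,\lambda^{-1/d},\qquad\text{attained at }k=((d-1)\lambda)^{-1/d}.\tag{1}
$$

**Definition 1 (OOD data).** The label $y$ is uniform on $[K]$. Feature $j$ is $x_j=\mu_j(Z_j)$, where the vectors $\mu_j(t)$, over all features $j$ and classes $t$, are orthonormal. For $j\in\mathcal V$, $Z_j=y$. For $j\in\mathcal S$, independently given $y$, $Z_j$ equals $y$ with probability $1-p$ and is otherwise uniform on $[K]$.

This is the process of Lin et al. (2024a), averaged over the random shift, in the limit of zero feature noise.

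**Definition 2 (Models and scores).** A model has layers $u^{(1)},\dots,u^{(L)}\in\mathbb R^{\mathcal V\cup\mathcal S}$. Its featurizer has entries $\Phi_j=\prod_{l<L}u^{(l)}_j$, and its classifier is $w=\sum_ju_j^{(L)}\mu_j$. The logit of class $t$ is

$$
w(t)^\top x\Phi=\sum_ja_j\,\mathbb I(Z_j=t),\qquad a_j=\prod_{l=1}^Lu_j^{(l)}.
$$

Ties are broken uniformly, and $\mathcal A_{\rm ood}(a)$ denotes the accuracy. Let $s_j=1$ on $\mathcal V$ and $s_j=1-p$ on $\mathcal S$. The signal, squared noise and *score* are

$$
T(a)=\sum_js_ja_j,\qquad N(a)=\sum_{j\in\mathcal S}a_j^2,\qquad S(a)=\frac{T(a)}{\sqrt{N(a)}}.
$$

If $N(a)=0$, set $S(a)=\infty$ when $T(a)>0$, and $S(a)=0$ otherwise.

For $L=2$ this is the bilinear model of Lin et al. The score is the argument of $F_p$ in their Propositions 2 and 3. Here $F_p(z)$ is the probability that all coordinates of a $\mathcal N(z\mathbf 1,\Sigma)$ vector in $\mathbb R^{K-1}$ are positive, where $\Sigma=\frac pKI+\big(p(1-p)+\frac pK\big)\mathbf 1\mathbf 1^\top$. Standard inequalities relate score to accuracy.

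**Lemma 1.** *Suppose $N(a)>0$. Then*

$$
|\mathcal A_{\rm ood}(a)-F_p(S(a))|\le C_{K,p}\max_{j\in\mathcal S}|a_j|\big/\sqrt{N(a)}.
$$

*If also $S(a)\ge0$, then $\mathcal A_{\rm ood}(a)\ge1-(K-1)e^{-S(a)^2/2}$.*

**Definition 3 (Pool).** A pool consists of $M$ models. Model $m$ has weight $\xi_{mj}\in\{0,1\}$ on feature $j$ in every layer. Each model uses $n_v$ invariant and $n_s\ge1$ spurious features, with arbitrary overlaps. We assume $T_0=n_v+(1-p)n_s>0$. Each member has score $S_0=T_0/\sqrt{n_s}$, and the *gain* of $a$ is $g(a)=S(a)/S_0$.

**Definition 4 (Ensembles and merges).** Write $\xi_j=(\xi_{mj})_{m\le M}$. For a probability vector $\alpha\in\mathbb R^M$, the OSE has $a_j=\langle\alpha,\xi_j\rangle$ and the WSE has $a_j=\langle\alpha,\xi_j\rangle^L$. A *linear merge* combines the $l$th layers with arbitrary coefficients $\beta_l\in\mathbb R^M$, so that

$$
a_j=\prod_{l=1}^L\langle\beta_l,\xi_j\rangle .
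$$

The merge is *nonnegative* if all $\beta_l\ge0$. Let $G_{\rm ose}$, $G_{\rm wse}$, $G_+$ and $G_{\rm lin}$ be the suprema of the gain over OSEs, WSEs, nonnegative merges and linear merges.

**Definition 5 (Guarantee).** For $G>1$ and $\bullet\in\{{\rm wse},+,{\rm lin}\}$, let $\Psi_\bullet(G)$ be the infimum of $G_\bullet$ over all pools with $G_{\rm ose}\ge G$.

Scores are invariant under positive scaling, so we will not always normalize the coefficients of a WSE.

### 3.2 Theoretical Results

Define

$$
\psi(G)=\max_{k\in\{1,2,\dots\}}\sqrt{\frac{k}{1+(k^{q}-1)G^{-2}}}.
$$

**Proposition 1 (Sharp comparison of WSE and OSE).** *Every pool satisfies*

$$
\psi(G_{\rm ose})\le G_{\rm wse}\le G_{\rm ose}^{\,q}.
$$

*The lower bound is exact, even if nonnegative layer-wise coefficients are allowed:*

$$
\Psi_{\rm wse}(G)=\Psi_+(G)=\psi(G)\qquad\text{for every }G>1.
$$

*For every $M$, there are pools with $G_{\rm ose}=\sqrt M$ that come arbitrarily close to the upper bound.*

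By (1), $\psi(G)\sim c_qG^{1/q}$ as $G\to\infty$. At depth two the constant is $c_3=2^{1/3}/\sqrt3\approx0.73$. The formula also gives a threshold: $\psi(G)>1$ exactly when $G^2>2^q-1$. Thus a two-layer ensemble gain above $\sqrt7$ forces some soup of two models to beat every member of the pool. No smaller gain forces any soup to do so.

**Intuition of the proof** (full proof in Appendix C.2). Draw $k$ ingredients at random, using the ensemble weights as probabilities. The signal grows by a factor of at least $k$. The squared noise is a sum of $k^{2L}$ terms. Of these, $k$ involve a single draw. Each of the others requires two independent draws to share a spurious feature, and the expected number of such features is the squared noise of the OSE. The pool of Section 2 makes these estimates tight simultaneously.

### 3.3 Models of unequal quality

Neither binary weights nor equal scores are needed for the asymptotic law. Let model $m$ have arbitrary weights $u_{mj}\ge0$, the same in each layer, and score $S_m\in(0,\infty)$. Put $S_{\min}=\min_mS_m$. Let $S_{\rm ose}$ and $S_{\rm wse}$ be the best scores of $a_j=\sum_m\alpha_mu_{mj}^L$ and $a_j=(\sum_m\alpha_mu_{mj})^L$, respectively.

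**Proposition 2 (General pools).** *With $G=S_{\rm ose}/S_{\min}$,*

$$
(c_q-o(1))\,G^{1/q}\le S_{\rm wse}/S_{\min}\le G^q .
$$

*Moreover,*

$$
S_{\rm ose}/S_{\rm wse}\le(c_q^{-1}+o(1))\,M^{(L-1)/(2L-1)},
$$

*and the exponent of $M$ is optimal. The $o(1)$ terms are uniform over pools, as $G\to\infty$ and as $M\to\infty$ respectively.*

## 4 SIGNed Averaging (SIGN)

Multiplying the layers of a model by signs whose product is 1 preserves its function. SIGN averages such copies of the models.

**Definition 6 (SIGN).** Let $\alpha$ be the weights of an OSE.

- If $L=2$, draw independent uniform signs $\epsilon_m$ and set $\beta_{1m}=\beta_{2m}=\epsilon_m\sqrt{\alpha_m}$.
- If $L\ge3$, take a multiple $k$ of $2^{L-1}$. Let $\epsilon_1,\dots,\epsilon_k$ list, equally often, all vectors in $\{\pm1\}^L$ whose entries have product 1. Draw $m_1,\dots,m_k$ independently from $\alpha$. Layer $l$ has weights $\sum_i\epsilon_{il}\,\xi_{m_ij}$.

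For $L\ge3$ put

$$
\gamma_L=\max_{0\le\tau\le1}\tau^{L-2}(1-\tau)^L=\frac{(L-2)^{L-2}L^L}{(2L-2)^{2L-2}}.
$$

**Proposition 3 (Optimal linear merging).** *As $G\to\infty$, the following hold.*

*(a) If $L=2$, then $G/\sqrt3\le\Psi_{\rm lin}(G)\le G/\sqrt3+O(1)$. The lower bound holds for every $G$.*

*(b) If $L\ge3$, then*

$$
\Psi_{\rm lin}(G)=(1+o(1))\;c_{L-1}\big(G/\sqrt{\gamma_L}\big)^{1/(L-1)}.
$$

*On every pool, the lower bounds are achieved by an outcome of SIGN or by an ordinary WSE.*

| Depth | Nonnegative merges | All linear merges |
|---|---|---|
| $2$ | $0.73\,G^{1/3}$ | $0.58\,G$ |
| $3$ | $0.78\,G^{1/5}$ | $1.24\,G^{1/2}$ |
| $L$ | $\Theta(G^{1/(2L-1)})$ | $\Theta(G^{1/(L-1)})$ |

*Table 2: The optimal guarantees for large $G$.*

**Intuition of the proof** (full proof in Appendix C.4). Signs reduce the weight of a popular feature in each layer from order $k$ to order $\sqrt k$. To show that further cancellation is impossible, we assign some spurious features to random subsets of the models. Their noise is then the second moment of a product of $L$ linear forms on the Boolean cube. Such a product can be zero although none of its factors is: an example is $(z_1-z_2)(z_1+z_2)-(z_1-z_2)=(z_1-z_2)(z_1+z_2-1)$ for affine forms, or $(z_1-z_2)(z_2-z_3)(z_1-z_3)$ for linear ones. Lemma 5 shows that this degeneracy is confined to a bounded number of models.

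The gaps also appear in exact accuracy.

**Proposition 4 (Separation in accuracy).** *Let $p=1$ and $\varepsilon>0$. There is a pool whose uniform OSE has accuracy at least $1-\varepsilon$ and which has the following property.*

*(a) If $L=2$, every nonnegative merge has accuracy at most $1/K+\varepsilon$, while some outcome of SIGN has accuracy at least $1-\varepsilon$.*

*(b) If $L\ge3$, every linear merge has accuracy at most $1/K+\varepsilon$.*

## Appendix A Related Works

### A.1 Existing analyses and methods

**Weight and output ensembles.** Izmailov et al. (2018), Wortsman et al. (2022) and Ramé et al. (2022) compare the two through local expansions. T. Wang et al. (2026) estimate their discrepancy for small parameter shifts. Ito et al. (2026) use orthogonality conditions that remove cross terms, under which a merge of two models acts as an ensemble with weights in the ratio $\lambda^L:(1-\lambda)^L$. In our model this corresponds to disjoint feature sets. Hao et al. (2025) study linear regression, where WSE and OSE coincide. Z. Wang et al. (2025) study saturation as experts are added.

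**Richer merges.** Negative coefficients appear in task arithmetic (Ilharco et al., 2023), and layer-wise coefficients in Yang et al. (2024) and Lin et al. (2024b). Cheung et al. (2019) and Zhou et al. (2025) use random signs to superpose models, and then undo the signs to retrieve an individual model.

### A.2 How the present results differ

**The closest work.** The data model, the score and the squaring of shared coefficients are due to Lin et al. (2024a). They, and Lin et al. (2024b), compute the performance of an equal-weight average of two models with given overlaps. We treat all overlap patterns, pool sizes, coefficients and depths, with no closeness or disjointness assumption.

We do not use the two-model criterion in Proposition 6 of Lin et al. (2024a), which disagrees with their Propositions 2 and 3. For $p=0.9$, $n_v=n_s=n$ and both overlaps equal to $n/2$, it favors the WSE. The scores there are $1.10\sqrt n$ for the WSE and $1.27\sqrt n$ for the OSE.

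**Borrowed techniques.** Sampling from a convex combination is Maurey's method (Pisier, 1981), and our moment estimates are of Rosenthal type (Rosenthal, 1970). At depth two, SIGN is the sketch of Alon et al. (1999) applied to a pool. The two-value reduction in Lemma 4 is familiar from information diagrams (Harremoës and Topsøe, 2001). Lemma 5 is a Boolean counterpart of Gaussian product inequalities (Arias-de-Reyna, 1998; Frenkel, 2008). Its proof combines their permanent viewpoint with a critical-index argument in the style of Servedio (2007).

## Appendix B Discussion on the Theoretical Model

As in Lin et al. (2024a), the features that each model learns are taken as given. We make no empirical claims. The sign changes in SIGN are symmetries of multilinear models, but generally not of ReLU networks.

The impossibility results concern linear merges. If the feature coordinates are known, the nonlinear rule $u_j=(\sum_m\alpha_mu_{mj}^L)^{1/L}$ reproduces the OSE. Linear merges need no such knowledge, since they commute with any change of hidden basis shared by the pool.

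Propositions 1–3 concern scores and hold for every $p\in(0,1]$. By Lemma 1, a lower bound on the score always gives an accuracy guarantee. An upper bound limits accuracy up to the additive error in that lemma, so it does not determine large-deviation exponents.

## Appendix C Proofs

### C.1 Preliminaries

For a probability vector $\alpha$, write $\pi_j=\langle\alpha,\xi_j\rangle$. Every pool satisfies

$$
\sum_js_j\pi_j=T_0,\qquad\sum_{j\in\mathcal S}\pi_j=n_s,\qquad\sum_{j\in\mathcal S}\pi_j^2=n_s\,g(\pi)^{-2}.\tag{2}
$$

In particular, $G_{\rm ose}$ is attained, by compactness.

**Lemma 2.** *Let $a$ be random with finitely many values. If $\mathbb ET(a)\ge t>0$ and $\mathbb EN(a)\le\nu$ with $\nu>0$, then some value has $S(a)\ge t/\sqrt\nu$.*

*Proof.* Let $S^*$ be the largest score among the values. We may assume it is finite. Then $T(a)\le S^*\sqrt{N(a)}$ for every value. Taking expectations gives $S^*>0$ and $t\le S^*\sqrt\nu$. ∎

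All our impossibility results use one family of pools. Take rational $\delta,r\ge0$ and $\tau\in(0,1)$ with $\rho:=1-\delta-r\tau>0$. Let $\zeta\in\{0,1\}^M$ have independent Bernoulli($\tau$) entries. The pool $\mathcal P(\delta,r,\tau)$ contains:

- $n_v$ private invariant features and $\rho n_s$ private spurious features for each model;
- $\delta n_s$ spurious features common to all models;
- $rn_s\,\mathbb P(\zeta=z)$ further spurious features with $\xi_j=z$, for each $z\in\{0,1\}^M$.

Here $n_s$ is any positive integer that makes these counts integers. Each model uses $(\rho+\delta+r\tau)n_s=n_s$ spurious features.

**Lemma 3.** *In $\mathcal P(\delta,r,\tau)$, the uniform OSE has $g^{-2}\le\delta+r\tau^2+1/M$. For a linear merge, put*

$$
P(z)=\prod_l\langle\beta_l,z\rangle,\qquad b_m=\prod_l\beta_{lm},\qquad B=\sum_mb_m,
$$

$$
W=\rho\|b\|_2^2+\delta P(\mathbf 1)^2+r\,\mathbb EP(\zeta)^2 .
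$$

*If $W=0$, the merge has $a=0$. Otherwise, with $\omega=(1-p)n_s/T_0\in[0,1]$,*

$$
g(a)\le|B|/\sqrt W+\omega\sqrt{\delta+r}.\tag{3}
$$

*Proof.* The uniform OSE has $N/n_s=\rho/M+\delta+r\big(\tau^2+\tau(1-\tau)/M\big)$. With (2), this gives the first claim.

In a merge, the private features of model $m$ have coefficient $b_m$, and $N(a)=n_sW$. If $W=0$, then $b=0$ and all coefficients vanish. The private features contribute at most $T_0|B|$ to the signal. By Cauchy–Schwarz, the other $(\delta+r)n_s$ features contribute at most $(1-p)\sqrt{(\delta+r)n_s}\sqrt{n_sW}$. Dividing by $T_0\sqrt W$ gives (3). ∎

### C.2 Proof of Proposition 1

**(a) The lower bound.** Choose $\alpha$ with $g(\pi)\ge G$. Draw $m_1,\dots,m_k$ independently from $\alpha$ and add the weights of these models. Then $a_j=X_j^L$, where $X_j=\sum_i\xi_{m_ij}$. Since $X_j$ is a nonnegative integer, $X_j^L\ge X_j$. Hence $T(a)\ge kT_0$.

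Expand $X_j^{2L}$ over index tuples in $[k]^{2L}$. Each of the $k$ constant tuples has expectation $\pi_j$. Every other tuple has expectation at most $\pi_j^2$. By (2),

$$
\mathbb EN(a)\le n_s\big(k+(k^{2L}-k)G^{-2}\big).
$$

Applying Lemma 2 and maximizing over $k$ gives $G_{\rm wse}\ge\psi(G)$.

**(b) Its exactness.** Take $\mathcal P(\delta,0,\tfrac12)$ with rational $0<\delta<G^{-2}$. By Lemma 3, $G_{\rm ose}\ge G$ when $M$ is large. For a nonnegative merge, Hölder's inequality gives

$$
P(\mathbf 1)=\prod_l\sum_m\beta_{lm}\ge\Big(\sum_mb_m^{1/L}\Big)^L.
$$

If $B>0$, Lemma 4 applied to $x=b/B$ yields $B/\sqrt W\le\psi(\delta^{-1/2})$. This is trivial if $B=0$. The definition of $\psi$ gives $\psi(\delta^{-1/2})\le\psi(G)/(G\sqrt\delta)$. So (3) implies

$$
G_+\le\psi(G)/(G\sqrt\delta)+\omega.
$$

Let $n_v/n_s\to\infty$, so that $\omega\to0$, and then let $\delta\uparrow G^{-2}$. Together with (a), this gives $\psi(G)\le\Psi_{\rm wse}(G)\le\Psi_+(G)\le\psi(G)$.

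**(c) The upper bound.** For any $\alpha$, the WSE has signal $\sum_js_j\pi_j^L\le T_0$. By Hölder's inequality,

$$
\sum_{\mathcal S}\pi_j^2\le\Big(\sum_{\mathcal S}\pi_j^{2L}\Big)^{1/q}\Big(\sum_{\mathcal S}\pi_j\Big)^{1-1/q}.
$$

By (2), its squared noise is therefore at least $n_s\,g(\pi)^{-2q}$. Its gain is at most $g(\pi)^q\le G_{\rm ose}^q$.

For sharpness, let $M$ models share all their invariant features and none of their spurious features. Then $g(\pi)=1/\|\alpha\|_2$, so $G_{\rm ose}=\sqrt M$. The uniform WSE has signal at least $n_v$ and squared noise $n_sM^{-q}$. Its gain is at least $(n_v/T_0)M^{q/2}$, and $n_v/T_0\to1$ as $n_v\to\infty$. ∎

### C.3 Proof of Proposition 2

Rescale each model, by the same factor in all layers, so that its signal is 1. This changes neither $S_{\rm ose}$ nor $S_{\rm wse}$. Given $\alpha$, let $U_j=u_{mj}$ with $m$ drawn from $\alpha$, and put

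$$
N_1=\sum_{\mathcal S}\mathbb EU_j^{2L}=\sum_m\alpha_mS_m^{-2}\le S_{\min}^{-2},\qquad N_2=\sum_{\mathcal S}(\mathbb EU_j^L)^2\ge S_{\rm ose}^{-2}.
$$

**(a) The upper bound.** By Jensen's inequality, the WSE has signal at most 1. Log-convexity of moments gives $\mathbb EU^L\le(\mathbb EU)^{L/q}(\mathbb EU^{2L})^{(L-1)/q}$. Square this, sum over $\mathcal S$ and apply Hölder's inequality:

$$
N_2\le\Big(\sum_{\mathcal S}(\mathbb EU_j)^{2L}\Big)^{1/q}N_1^{1-1/q}.
$$

The sum in parentheses is the squared noise of the WSE. Hence its score is at most $S_{\rm ose}^q/S_{\min}^{q-1}$.

**(b) The lower bounds.** Let $\alpha$ minimize $N_2$, so that $N_2=S_{\rm ose}^{-2}$. For $\alpha_m>0$, the first-order condition reads $\sum_{\mathcal S}u_{mj}^L\,\mathbb EU_j^L=N_2$. Since the weights are nonnegative, the left side is at least $\alpha_mS_m^{-2}$. Summing over $m$ gives $N_1\le MN_2$.

Thus $N_1\le S_*^{-2}$ both for $S_*=S_{\min}$ and for $S_*=S_{\rm ose}/\sqrt M$. Fix either choice and put $\Gamma=S_{\rm ose}/S_*$.

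Add the weights of $k$ independent draws from $\alpha$. The signal is at least $k$, because $(\sum_iu_i)^L\ge\sum_iu_i^L$ for nonnegative $u_i$. Expand $a_j^2$ over tuples in $[k]^{2L}$. There are two kinds.

- If no index occurs more than $L$ times, Jensen's inequality bounds the expectation by $(\mathbb EU_j^L)^2$.
- Otherwise one index occurs $2L-t$ times, with $0\le t<L$. There are at most $\binom{2L}{t}k^{1+t}$ such tuples. That index contributes at most $(\mathbb EU_j^L)^{t/L}(\mathbb EU_j^{2L})^{1-t/L}$, and the others together contribute at most $(\mathbb EU_j^L)^{t/L}$.

Summing over $\mathcal S$ with Hölder's inequality gives

$$
\mathbb EN(a)\le k^{2L}N_2+\sum_{t<L}\binom{2L}tk^{1+t}N_2^{t/L}N_1^{1-t/L}\le\frac{k}{S_*^2}\Big[k^q\Gamma^{-2}+(1+k\Gamma^{-2/L})^{2L}\Big].
$$

Take $k=\lceil(\Gamma^2/(q-1))^{1/q}\rceil$. Since $q>L$, we have $k\Gamma^{-2/L}\to0$ as $\Gamma\to\infty$. Lemma 2 and (1) give $S_{\rm wse}\ge(c_q-o(1))S_*\Gamma^{1/q}$. The two choices of $S_*$ give the two claims.

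**(c) The exponent of $M$.** Take $\mathcal P(1/M,0,\tfrac12)$. Lemma 3 gives $G_{\rm ose}\ge\sqrt{M/2}$. The argument in C.2(b) gives $G_{\rm wse}\le\psi(\sqrt M)+1=O(M^{1/(2q)})$. The ratio is $\Omega(M^{(L-1)/(2L-1)})$. ∎

### C.4 Proof of Proposition 3

For the lower bounds, choose $\alpha$ with $g(\pi)\ge G$. For the upper bounds, put $v=\tau(1-\tau)$ and $\chi_m=(\zeta_m-\tau)/\sqrt v$. The products $\chi_J=\prod_{m\in J}\chi_m$ form an orthonormal basis for functions of $\zeta$.

#### C.4.1 Lower bound for $L=2$

SIGN has $a_j=(\sum_m\epsilon_m\sqrt{\alpha_m}\,\xi_{mj})^2$. Hence $\mathbb Ea_j=\pi_j$ and

$$
\mathbb Ea_j^2=3\pi_j^2-2\sum_m\alpha_m^2\xi_{mj}\le3\pi_j^2.
$$

By (2) and Lemma 2, some outcome has gain at least $G/\sqrt3$.

#### C.4.2 Upper bound for $L=2$

Take $\mathcal P(\tau^3,1,\tau)$ with $\tau=1/(\lceil G\rceil+1)$. Since $\tau^2(1+\tau)<G^{-2}$, we have $G_{\rm ose}\ge G$ for large $M$.

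For any linear merge, $\mathbb EP(\zeta)=vB+\tau^2P(\mathbf 1)$. By Cauchy–Schwarz,

$$
v^2B^2\le(1+\tau)\big[(\mathbb EP(\zeta))^2+\tau^3P(\mathbf 1)^2\big].\tag{4}
$$

The coefficient of $\chi_{\{m,m'\}}$ in $P(\zeta)$ is $v(\beta_{1m}\beta_{2m'}+\beta_{1m'}\beta_{2m})$. Summing the squares of these coefficients gives

$$
\operatorname{Var}P(\zeta)\ge v^2\big(\|\beta_1\|_2^2\|\beta_2\|_2^2+B^2-2\|b\|_2^2\big)\ge2v^2\big(B^2-\|b\|_2^2\big).\tag{5}
$$

Since $\tau\le1/2$, we have $\rho\ge3/8\ge2v^2$. Combining (4) and (5),

$$
W\ge\Big(2+\frac1{1+\tau}\Big)v^2B^2\ge\frac{3v^2B^2}{1+\tau}.
$$

By (3),

$$
G_{\rm lin}\le\frac{\sqrt{1+\tau}}{\sqrt3\,\tau(1-\tau)}+\sqrt2=\frac G{\sqrt3}+O(1).
$$

#### C.4.3 Lower bound for $L\ge3$

Here $C$ denotes constants that depend only on $L$. Put $\theta=T_0^{-1}\sum_js_j\pi_j^2$. Jensen's inequality for the probabilities $s_j\pi_j/T_0$ shows that the WSE with weights $\alpha$ has signal at least $T_0\theta^{L-1}$. Its squared noise is at most $n_sG^{-2}$.

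If $\theta^{L-1}\ge G^{-1/4}$, this WSE has gain at least $G^{3/4}$. That exceeds the claimed bound for large $G$. We may therefore assume $\theta^{L-1}<G^{-1/4}$, so that $\theta=o(1)$.

Use SIGN. Fix a feature $j$, and put $X_l=\sum_i\epsilon_{il}\xi_{m_ij}$, so that $a_j=\prod_lX_l$. Let $\kappa_n(\pi)$ be the $n$th cumulant of a Bernoulli($\pi$) variable. It is a polynomial in $\pi$. Its generating function $\log(1+\pi(e^t-1))$ shows that $|\kappa_n(\pi)-\pi|\le C\pi^2$ on $[0,1]$ for $n\le2L$.

By independence, the joint cumulant of $X_{l_1},\dots,X_{l_n}$ is

$$
\kappa_n(\pi_j)\sum_{i=1}^k\epsilon_{il_1}\cdots\epsilon_{il_n}.
$$

Call the list $l_1,\dots,l_n$ *admissible* if the set of layers occurring an odd number of times is empty or is all of $[L]$. By orthogonality of characters, the last sum is $k$ for admissible lists and 0 for all others.

A joint moment is the sum, over set partitions of its factors, of the product of the cumulants of the blocks. For $\mathbb E\prod_lX_l$, only the partition with one block survives. Hence $\mathbb Ea_j=k\kappa_L(\pi_j)$, and

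$$
\mathbb ET(a)\ge kT_0(1-C\theta).
$$

Now consider $\mathbb E\prod_lX_l^2$. Since $L\ge3$, an admissible block has at least two elements. It has exactly two only if both belong to the same layer. There are three cases.

- The partition with one block contributes at most $k(\pi_j+C\pi_j^2)$.
- The only surviving partition with $L$ blocks contributes $(k\pi_j(1-\pi_j))^L\le\gamma_Lk^L\pi_j^2$.
- The remaining partitions have between 2 and $L-1$ blocks. Together they contribute at most $Ck^{L-1}\pi_j^2$.

By (2),

$$
\mathbb EN(a)\le n_sk\big[1+(\gamma_L+C/k)\,k^{L-1}G^{-2}\big].
$$

Round $((L-2)\gamma_LG^{-2})^{-1/(L-1)}$ up to a multiple of $2^{L-1}$, and use this value as $k$. Lemma 2 and (1), with $d=L-1$ and $\lambda=\gamma_LG^{-2}$, give the lower bound.

#### C.4.4 Upper bound for $L\ge3$

Fix $\varepsilon\in(0,1)$. Let $\tau=(L-2)/(2L-2)$, so that $v^L=\gamma_L\tau^2$. Take $\mathcal P(0,r,\tau)$ with rational $r$ satisfying

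$$
(1-\varepsilon)G^{-2}\le r\tau^2<G^{-2}.
$$

For large $M$ we have $G_{\rm ose}\ge G$. For large $G$ we have $r\le1$ and $\rho\ge1-\varepsilon$.

Consider any linear merge with $W>0$. Let $H$ be the set given by Lemma 5. Its size is at most a number $h$ that does not depend on $M$, $G$ or the merge. Then

$$
W\ge(1-\varepsilon)^2\big[\|b\|_2^2+\gamma_LG^{-2}D(H)\big].\tag{6}
$$

In particular, $\sum_{m\in H}|b_m|\le\sqrt{hW}/(1-\varepsilon)$.

Let $b'$ be the restriction of $b$ to the complement of $H$. Suppose $b'\ne0$, and put $k=\|b'\|_1^2/\|b'\|_2^2$. Two applications of Hölder's inequality give

$$
D(H)\ge\Big(\sum_m|b'_m|^{2/L}\Big)^L\ge\frac{\|b'\|_1^{2L-2}}{\|b'\|_2^{2L-4}}=\|b'\|_1^2\,k^{L-2}.
$$

By (6) and (1),

$$
(1-\varepsilon)^2\,\frac{\|b'\|_1^2}{W}\le\frac{k}{1+\gamma_LG^{-2}k^{L-1}}\le c_{L-1}^2\,(G^2/\gamma_L)^{1/(L-1)}.
$$

The outer inequality also holds if $b'=0$. So (3) gives

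$$
G_{\rm lin}\le\frac{c_{L-1}(G/\sqrt{\gamma_L})^{1/(L-1)}+\sqrt h}{1-\varepsilon}+1.
$$

Let $G\to\infty$, and then $\varepsilon\to0$. ∎

### C.5 Proof of Proposition 4

For $L=2$, use the pool in C.2(b) with $\delta\ge G^{-2}/2$. For $L\ge3$, use the pool in C.4.4, with $1/2$ as the tolerance in that construction. The uniform OSE has gain at least $G$. Every merge in the relevant class has gain at most $C\sqrt G$, where $C$ depends only on $L$. These bounds hold for all admissible $n_v$ and $n_s$.

Fix $G$ and $M$. Let $n_s\to\infty$ through admissible values, with $n_v=\lceil G^{-3/4}\sqrt{n_s}\rceil$. Then eventually $G^{-3/4}\le S_0\le2G^{-3/4}$.

The OSE has score at least $G^{1/4}$. If $L=2$, some outcome of SIGN has score at least $G^{1/4}/\sqrt3$. By Lemma 1, both have accuracy at least $1-\varepsilon$ once $G$ is large.

Every merge in the relevant class has score at most $2CG^{-1/4}$. If $N(a)=0$, then $a=0$ by Lemma 3, and the accuracy is $1/K$. Otherwise, note that each membership pattern present in $\mathcal S$ occurs at least $\eta n_s$ times, where $\eta>0$ does not depend on $n_s$. Features with the same pattern have the same coefficient, so

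$$
\max_{j\in\mathcal S}|a_j|/\sqrt{N(a)}\le(\eta n_s)^{-1/2}.
$$

By Lemma 1, the accuracy is at most $F_1(2CG^{-1/4})+o(1)$, uniformly over merges. When $p=1$, $\Sigma$ is proportional to the covariance of $(Y_1-Y_t)_{t=2}^K$ for independent standard Gaussians $Y_t$. Hence $F_1(0)=1/K$. Since $F_1$ is continuous, it suffices to take $G$ large and then $n_s$ large. ∎

### C.6 Auxiliary Lemmas

*Proof of Lemma 1.* Given $y$, consider the vector of margins

$$
\Big(\sum_ja_j\big[\mathbb I(Z_j=y)-\mathbb I(Z_j=t)\big]\Big)_{t\ne y}.
$$

It has mean $T(a)\mathbf 1$ and covariance $N(a)\Sigma$, and $\Sigma$ is positive definite. The accuracy lies between the probabilities that this vector is in the open and in the closed positive orthant.

Bentkus (2005) proved the following for independent centered vectors $Y_j\in\mathbb R^d$ whose sum has identity covariance. On convex sets, the law of the sum differs from the standard Gaussian law by at most $Cd^{1/4}\sum_j\mathbb E\|Y_j\|^3$. Here this bound is at most $C_{K,p}\sum_{\mathcal S}|a_j|^3/N(a)^{3/2}$, which gives the first claim.

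The $j$th spurious summand of each margin lies in $[-|a_j|,|a_j|]$. Hoeffding's inequality and a union bound give the second claim. ∎

**Lemma 4 (Equal coefficients are optimal).** *Let $0<\delta<1$. For every probability vector $x\in\mathbb R^M$,*

$$
Q(x):=(1-\delta)\sum_mx_m^2+\delta\Big(\sum_mx_m^{1/L}\Big)^{2L}\ \ge\ \min_{k\in\{1,2,\dots\}}\frac{1+\delta(k^q-1)}k .
$$

*Proof.* The $k$th expression on the right is the value of $Q$ at a vector that is uniform on $k$ coordinates. So it suffices to show that a minimizer $x$ is uniform on its support.

Put $\Lambda=\sum_mx_m^{1/L}$ and $\phi(t)=(1-\delta)t^2+2L\delta\Lambda^qt^{1/L}$. The first-order condition says that $\phi'(x_m)$ is constant on the support. Since $\phi'$ is strictly convex on $(0,\infty)$, $x$ has at most two distinct positive values.

Suppose it has two, $t_1<t_2$. Then $\phi''(t_1)<0$. If $t_1$ occurred twice, perturbing these two entries by $\pm\eta$ would change $Q$ by $\phi''(t_1)\eta^2+o(\eta^2)<0$. So $x$ is proportional to a vector with $k\ge1$ entries equal to 1, one entry $t\in(0,1)$, and zeros elsewhere.

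Let $R(t)$ be the value of $Q$ at the normalization of this vector. With $s=t^{1/L}$,

$$
R(t)=\frac{(1-\delta)(k+t^2)+\delta(k+s)^{2L}}{(k+t)^2},\qquad R'(t)=\frac{2k(1-t)}{(k+t)^3}\big[\delta f_k(s)-(1-\delta)\big],
$$

where $f_k(s)=(k+s)^q(s^{1-L}-1)/(1-s^L)$.

We claim that $f_k$ is strictly decreasing on $(0,1)$. Then $R'$ is negative to the right of any of its zeros, so $R$ has no local minimum in $(0,1)$. This contradiction proves the lemma.

Since $(k+s)/(1+s)$ is nonincreasing, it suffices to treat $k=1$. Substituting $s=e^{-2z}$ with $z>0$ gives

$$
f_1=(2\cosh z)^q\,\frac{\sinh((L-1)z)}{\sinh(Lz)},\qquad\frac{d}{dz}\log f_1=q\tanh z-\int_{L-1}^L\frac{\partial}{\partial\lambda}\big(\lambda\coth\lambda z\big)\,d\lambda .
$$

With $w=\lambda z$, the integrand is $\coth w-w/\sinh^2w$. This is at most $\tanh w$, because $\tanh w\le w$. Also $\tanh w\le\tanh(Lz)\le L\tanh z$. The logarithmic derivative is therefore at least $(L-1)\tanh z>0$, which proves the claim. ∎

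**Lemma 5 (Products of linear forms on the cube).** *For $L\ge2$ and $\tau,\varepsilon\in(0,1)$, there is a number $h=h(L,\tau,\varepsilon)$ with the following property. For every $M$ and all $\beta_1,\dots,\beta_L\in\mathbb R^M$, some set $H\subseteq[M]$ with $|H|\le h$ satisfies*

$$
\mathbb E\prod_{l=1}^L\langle\beta_l,\zeta\rangle^2\ \ge\ (1-\varepsilon)\,v^L\,D(H),\qquad D(H):=\prod_{l=1}^L\ \sum_{m\notin H}\beta_{lm}^2 .
$$

*Here $\zeta$ has independent Bernoulli($\tau$) entries and $v=\tau(1-\tau)$.*

*Proof.* We use two classical results.

- **Esseen (1968).** There is an absolute constant $A$ with the following property. Let $Y_m$ be independent real random variables with independent copies $Y_m'$. For every interval $I$ of length $\lambda>0$,
$$\mathbb P\Big(\sum_mY_m\in I\Big)\le A\Big(\sum_m\mathbb E\min\{(Y_m-Y_m')^2/\lambda^2,\,1\}\Big)^{-1/2}.$$
- **Marcus (1963).** The permanent of a positive semidefinite matrix is at least the product of its diagonal entries.

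Let $E$ denote the expectation in the statement.

*Step 1: a crude bound.* Let $n=\lceil2A^2L^2/v\rceil$. For each $l$, select the $n$ coordinates of $\beta_l$ that are largest in absolute value, or all coordinates if $M\le n$. Let $t_l$ be the Euclidean norm of the remaining entries. Let $H_0$ be the union of the selected sets. Then $|H_0|\le Ln$ and $D(H_0)\le\prod_lt_l^2$. If $D(H_0)=0$ we are done, so assume that every $t_l>0$.

Put $\lambda_l=t_l/\sqrt n$. Either all $n$ selected entries have absolute value at least $\lambda_l$, or all the remaining entries have absolute value below $\lambda_l$. In both cases $\sum_m\min\{\beta_{lm}^2/\lambda_l^2,1\}\ge n$. Esseen's inequality with $Y_m=\beta_{lm}\zeta_m$ gives

$$
\mathbb P\big(|\langle\beta_l,\zeta\rangle|\le\lambda_l/2\big)\le\frac A{\sqrt{2vn}}\le\frac1{2L}.
$$

With probability at least $1/2$, none of these $L$ events occurs. Hence

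$$
E\ge c_*D(H_0),\qquad c_*=\tfrac12(4n)^{-L}.\tag{7}
$$

*Step 2: removing dominant coordinates.* Let $\eta=\varepsilon/(L!\,L^2)$, and choose an integer $n'$ with $(1-\eta)^{n'}\le c_*$. Set $h=Ln+n'$.

Start from $H=H_0$. As long as some $l$ and some $m\notin H$ satisfy $\beta_{lm}^2>\eta\sum_{m'\notin H}\beta_{lm'}^2$, add $m$ to $H$. Stop after at most $n'$ additions. Each addition multiplies $D(H)$ by at most $1-\eta$.

If $n'$ additions occur, then $D(H)\le c_*D(H_0)\le E$ by (7), and we are done. We are also done if $D(H)=0$. Otherwise, let $e_l$ be the restriction of $\beta_l$ to the complement of $H$, normalized to unit length. All its entries satisfy $e_{lm}^2\le\eta$.

*Step 3: the component of top degree.* Substitute $\zeta_m=\tau+\sqrt v\,\chi_m$ into $\prod_l\langle\beta_l,\zeta\rangle$. For a set $J$ of size $L$ disjoint from $H$, the coefficient of $\chi_J$ is

$$
v^{L/2}D(H)^{1/2}\sum_{\varphi:[L]\to J\text{ bijective}}\ \prod_le_{l,\varphi(l)} .
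$$

Summing the squares of these coefficients and using Bessel's inequality gives

$$
E\ge v^LD(H)\sum_{\sigma\in\mathfrak S_L}\ \sum_{m_1,\dots,m_L\text{ distinct}}\ \prod_le_{l,m_l}\,e_{\sigma(l),m_l}.
$$

Without the distinctness condition, the double sum is the permanent of the Gram matrix of $e_1,\dots,e_L$. By Marcus's inequality, this permanent is at least 1.

It remains to bound the tuples with a repeated index. Fix $\sigma$ and $l<l'$. By Cauchy–Schwarz applied to the other $L-2$ indices, the tuples with $m_l=m_{l'}$ have total absolute contribution at most

$$
\sum_m|e_{lm}e_{\sigma(l),m}|\,|e_{l'm}e_{\sigma(l'),m}|\le\eta .
$$

Imposing distinctness therefore changes the double sum by at most $L!\binom L2\eta\le\varepsilon$. Hence $E\ge(1-\varepsilon)v^LD(H)$. ∎
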